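# Drift Exponents of a Perceptron That Drifts by Jumps: A Coding Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking of a perceptron whose $N$ weights receive independent symmetric random kicks. Inputs are Gaussian, and $N\to\infty$ is taken before the drift amplitude $D$ is made small. The variational theory of online learning uses only the variance of the kicks and gives the error $0.45\,D^{1/3}$ for noiseless labels. We determine the smallest error of any student, up to constant factors, when the kicks come from any symmetric Lévy process of finite variance. Without label noise, the order $D^{1/3}$ is optimal if and only if that process has a Gaussian component. Every power $D^{1/\delta}$ with $1<\delta\le3$ occurs, and the lowest possible order is $D\ln(1/D)$. For finitely many jump sizes and no Gaussian component, the exact prefactor is found. Flip noise and additive noise are also treated. Rotation-invariant students that use $O(N)$ examples cannot improve the exponent. For noiseless labels, an online rule with $O(N)$ memory reaches the optimal order.

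## I. Introduction

Guarantees for learning a changing concept are usually stated in terms of the largest step the concept can take. If consecutive targets disagree with probability at most $\Delta$, the optimal worst-case error in dimension $N$ is of order $\sqrt{N\Delta}$ [1]. Efficient algorithms for halfspaces and extensions to noisy labels have followed [2,3]. These bounds give no information about a concept that turns at random through angles of order $N^{-1/2}$, although such a concept can be tracked.

That regime was studied with the methods of Statistical Mechanics by Biehl and Schwarze [4] and by Kinouchi and Caticha [5]. Vicente, Kinouchi and Caticha [6] specify a random drift by the zero mean and the variance $2D$ of its components. Optimizing over modulated Hebbian rules, they find a residual error $0.45\,D^{1/3}$. They also relate the drift exponent, defined by $e_G\propto D^{1/\delta}$, to the exponent $\beta$ of the static learning curve. Their relation is $\delta=1/\beta+2$, so that $\delta=2$ is the limit reached by exponentially fast learning.

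We ask how far these results can be improved when the student is arbitrary and the drift keeps its mean, variance and autocorrelation. The accumulated kicks of a weight are taken to be a symmetric Lévy process with Gaussian variance $v$ and jump measure $\nu$. Jumps survive the thermodynamic limit when a weight changes rarely but by an amount comparable to its size. The answer depends on the drift through
$$F(\epsilon)=\frac v{\epsilon^2}+\int\ln\Big(1+\frac{x^2}{\epsilon^2}\Big)\,\nu(dx).\tag{1}$$
For Gaussian inputs, $N\to\infty$ and small $D$, we prove that the optimal error is within constant factors of the root $\epsilon_D$ of
$$\epsilon^{1/\beta}=D\,F(\epsilon).\tag{2}$$
Here $\beta=1$ for noiseless or randomly flipped labels. For additive noise $\beta=1/2$, and the error is measured in root mean square.

If $F(\epsilon)\asymp\epsilon^{-\gamma}$, Eq. (2) gives $\delta=1/\beta+\gamma$, and every $\gamma\in(0,2]$ occurs. The relation of [6] is the endpoint $\gamma=2$. At the other end, jumps of size $\pm2$ and noiseless labels give the exact asymptotic error $0.442\,D\ln(1/D)$. The value $\delta=2$ is therefore passed with ordinary random examples.

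The proof balances the information supplied by the labels against the cost of describing the teacher's path. Several of its ideas have earlier sources:

- Mistakes were related to information gain in [7], and the number $0.442$ comes from the static Bayes curve [8].
- Balances of this type underlie the entropy and rate–distortion bounds of [9].
- Aurzada and Dereich [10] identified a function equivalent to (1) as the coding complexity of Lévy processes. We prove the versions needed here, including a converse for estimates that may fail on all weights at once.
- The weakness of rotation-invariant learners on sparse targets, and of linear forecasters on jumping signals, is known in other settings [11].

Section II develops the coding approach. Section III derives the optimal error and the exponents. Section IV shows that rotation-invariant rules miss the improvement, and Section V constructs an online rule that obtains it. Section VI concludes.

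## II. The coding approach

### A. Preliminary definitions

Let $L$ be a symmetric Lévy process with $v+\int x^2\nu(dx)=2$, and let
$$b(t)=\int_{-\infty}^te^{-(t-u)}\,dL_u .$$
This process is stationary, with mean zero and covariance $e^{-|t-t'|}$. Let $\mathbf b(t)$ consist of $N$ independent copies. The teacher at step $\mu\in\mathbb Z$ is $\mathbf B^\mu=\mathbf b(D\mu/N)/\sqrt N$. Thus
$$\mathbf B^{\mu+1}=e^{-D/N}\mathbf B^\mu+\frac1N\boldsymbol\eta^\mu,$$
where the $\eta_i^\mu$ are independent, with mean zero and variance $2D+O(1/N)$.

This is the random drift of [6], except that the norm is kept near one by the law of large numbers instead of a radial correction. If $\nu\ne0$, the law of $\eta_i^\mu$ depends on $N$ in an essential way. For example, with $v=0$ and $\nu=\frac14(\delta_2+\delta_{-2})$, some weight of the network jumps about once every $2/D$ examples.

We call the drift *discrete* if $v=0$ and $\nu$ has finite support. We then write $\lambda=\nu(\mathbb R)$.

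A hat denotes the unit vector in a given direction, chosen arbitrarily for the zero vector. The inputs $\mathbf S^\mu$ are independent standard Gaussian vectors, independent of the teacher. The label $\sigma^\mu$ is
$$\operatorname{sign}\big(\omega\,\hat{\mathbf B}^\mu\cdot\mathbf S^\mu+\sqrt{1-\omega^2}\,Z^\mu\big),$$
flipped independently with probability $\chi<1/2$. The $Z^\mu$ are independent standard Gaussians and $0<\omega\le1$. Put $\beta=1$ if $\omega=1$ and $\beta=1/2$ otherwise. These are the familiar static exponents of the two kinds of noise.

A student is a vector $\mathbf J$ computed in any way from $\mathcal D_0$, the set of all examples with $\mu\le0$. It may know the model. Its generalization error is $e_G=\theta/\pi$, where $\theta$ is the angle between $\mathbf J$ and $\mathbf B^1$. Define
$$e_N=\inf_{\mathbf J}\big(\mathbb E\,e_G^{1/\beta}\big)^\beta,\qquad \underline e(D)=\liminf_{N\to\infty}e_N,\qquad\overline e(D)=\limsup_{N\to\infty}e_N .$$
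A lower bound on $e_N$ applies after any finite number of examples as well.

Entropies are in nats, $h_2$ is the binary entropy, and $\Phi$ is the standard Gaussian distribution function. The constants $c,C>0$ depend at most on $\chi$ and $\omega$. Unless stated otherwise, $o(1)$ refers to $N\to\infty$.

### B. Generalization error and information gain

For $|\mathbf a|\le1$ let
$$f_{\mathbf a}(\mathbf S)=(1-2\chi)\,\mathbb E_Z\operatorname{sign}\big(\omega\,\mathbf a\cdot\mathbf S+\sqrt{1-\omega^2|\mathbf a|^2}\,Z\big).$$
The mean label given the teacher is $f_{\hat{\mathbf B}}(\mathbf S)$. With $k_0=(1-2\chi)\omega\sqrt{2/\pi}$, Gaussian integration gives
$$\mathbb E[f_{\mathbf a}\mathbf S]=k_0\mathbf a,\qquad \mathbb E[f_{\mathbf a}f_{\mathbf a'}]=(1-2\chi)^2\,\tfrac2\pi\arcsin(\omega^2\mathbf a\cdot\mathbf a').\tag{3}$$

A label with mean $f_{\mathbf a}$ has conditional entropy $G(\omega|\mathbf a|)$, where
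$$G(r)=\mathbb E\,h_2\Big(\chi+(1-2\chi)\,\Phi\big(rZ/\sqrt{1-r^2}\big)\Big),\qquad G(1)=h_2(\chi).$$
Let $\psi(\theta)=G(\omega\cos\theta)-G(\omega)$ for $\theta\le\pi/2$, and keep $\psi$ constant beyond $\pi/2$. Since $G'<0$ on $(0,1)$, the function $\psi$ is strictly increasing on $[0,\pi/2]$.

As $\theta\to0$, we have $\psi(\theta)\sim\kappa\theta^{1/\beta}$. For $\omega<1$, Taylor's formula gives $\kappa=-\omega G'(\omega)/2$. For $\omega=1$, the substitution $u=Z\cot\theta$ gives
$$\kappa=\frac1{\sqrt{2\pi}}\int\big[h_2(\chi+(1-2\chi)\Phi(u))-h_2(\chi)\big]\,du ,$$
which is about $0.7206$ for $\chi=0$. In both cases $c\theta^{1/\beta}\le\psi(\theta)\le C\theta^{1/\beta}$ on $[0,\pi]$.

The information gain per example is
$$h_N=H(\sigma^1\mid\mathbf S^1,\mathcal D_0)-G(\omega).$$
Let $\mathbf m=\mathbb E[\hat{\mathbf B}^1\mid\mathcal D_0]$ and $\Theta=\arccos|\mathbf m|$.

**Lemma 1.** *Every student satisfies $\theta\ge\Theta-o(1)$ in probability. Moreover,*
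$$(\pi e_N)^{1/\beta}=\mathbb E\,\Theta^{1/\beta}+o(1),\qquad h_N=\mathbb E\,\psi(\Theta)+o(1).$$
*In particular, $c\,e_N^{1/\beta}-o(1)\le h_N\le C\,e_N^{1/\beta}+o(1)$.*

The proof combines a decorrelation argument of the pinning type with the Gaussianity of random projections [12]. Stationarity removes the need for side information.

*Proof.* Let $\sigma'$ be the label that $\mathbf B^1$ would give to $\mathbf S^2$, using the noise variables of example 2. The angle between $\mathbf B^1$ and $\mathbf B^2$ tends to zero, so $P(\sigma'\ne\sigma^2)\to0$. By Fano's inequality and stationarity,
$$H(\sigma'\mid\mathbf S^2,\mathcal D_1)=H(\sigma^2\mid\mathbf S^2,\mathcal D_1)+o(1)=H(\sigma'\mid\mathbf S^2,\mathcal D_0)+o(1).$$
Hence $I(\sigma^1;\sigma'\mid\mathbf S^1,\mathbf S^2,\mathcal D_0)\to0$. By Pinsker's inequality, the conditional covariance of the two labels tends to zero in mean square.

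Let $\Sigma$ be the covariance matrix of $\hat{\mathbf B}^1$ given $\mathcal D_0$. By (3), the covariance of the labels has coefficient $k_0^2\Sigma_{ij}$ along $S^1_iS^2_j$. These functions are orthonormal, so Bessel's inequality gives
$$\mathbb E\sum_{ij}\Sigma_{ij}^2\to0.\tag{4}$$
Consequently $\hat{\mathbf J}\cdot\hat{\mathbf B}^1=\hat{\mathbf J}\cdot\mathbf m+o(1)$ in mean square, uniformly over students. The product $\hat{\mathbf J}\cdot\mathbf m$ is at most $|\mathbf m|$, with equality for $\mathbf J=\mathbf m$. This proves the claims about $\theta$ and $e_N$.

Let $\mathbf a,\mathbf a'$ be independent posterior samples of $\hat{\mathbf B}^1$, and let $\bar f$ be the posterior mean of $f_{\mathbf a}$. By (3), $\mathbb E(\bar f-f_{\mathbf m})^2$ is a constant times
$$\mathbb E\big[\arcsin(\omega^2\mathbf a\cdot\mathbf a')-2\arcsin(\omega^2\mathbf a\cdot\mathbf m)+\arcsin(\omega^2|\mathbf m|^2)\big].$$
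By (4), both $\mathbf a\cdot\mathbf a'$ and $\mathbf a\cdot\mathbf m$ equal $|\mathbf m|^2+o(1)$ in probability, so this expression tends to zero. Since $\bar f(\mathbf S^1)$ is the conditional mean of $\sigma^1$, uniform continuity of $h_2$ gives the formula for $h_N$. ∎

The last step also shows that a predictor which is not a perceptron gains nothing in the limit.

We need one more entropy bound. Suppose that $(\mathbf J,\mathbf B,\theta_0)$ is independent of the current input and label noise. Suppose also that $\theta_0$ takes values in a fixed finite set, and that the angle $\theta$ between $\mathbf J$ and $\mathbf B$ is at most $\theta_0$ with probability $1-o(1)$. Then
$$H(\sigma\mid\hat{\mathbf J}\cdot\mathbf S,\theta_0)\le G(\omega)+\mathbb E\,\psi(\theta_0)+o(1).\tag{5}$$
Indeed, $x=\hat{\mathbf J}\cdot\mathbf S$ is independent of $(\theta,\theta_0)$. Given $x$ and $\theta$, the mean of $\sigma\operatorname{sign}x$ decreases with $\theta$ and is nonnegative for $\theta\le\pi/2$. The label is therefore at least as biased as it would be at angle $\theta_0$, up to $o(1)$ in mean. For $\theta_0>\pi/2$ the bound is the trivial one, $\ln2$.

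### C. Describing the path of one weight

An *$\epsilon$-code of rate $R$* consists of a time $T$, a finite set of step functions on $[0,T]$ called codewords, a distribution $P_0$ on them, and a map from paths $b$ to codewords $\tilde b$. We require
$$\mathbb E\big(b(t)-\tilde b(t)\big)^2\le9\epsilon^2\quad(0\le t\le T),\qquad \mathbb E\ln\frac1{P_0(\tilde b)}\le RT .$$

Call a jump *large* if $|x|>\epsilon$, and put
$$V=v+\int_{|x|\le\epsilon}x^2\,\nu(dx),\qquad q(\epsilon)=\frac V{\epsilon^2}+\nu(|x|>\epsilon)\le\frac{F(\epsilon)}{\ln2}.$$

**Lemma 2.** *For every $\epsilon>0$ there is an $\epsilon$-code of rate $CF(\epsilon)$. For a discrete drift there is one of rate $2\lambda\ln(1/\epsilon)+O(1)$ as $\epsilon\to0$.*

*Proof.* Divide time into cells of length $\tau=1/q(\epsilon)$. Measuring time from the start of a cell,
$$b(t)=e^{-t}b(0)+\int_0^\tau\varphi(u)\,dL_u,\qquad\varphi(u)=e^{-(t-u)}\mathbf 1_{u\le t}.$$
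We make three approximations:

1. Round $b(0)$ to the nearest multiple of $\epsilon$.
2. Discard the Gaussian part and the small jumps.
3. Replace a large jump $x$ at time $u$ by $m\epsilon$ at time $\tilde u$. Here $m$ is $x/\epsilon$ rounded toward zero, and $\tilde u$ is $u$ rounded up to a multiple of $\tau/m^2$.

The function $\varphi$ has values in $[0,1]$ and total variation at most 2. Therefore
$$\int_0^\tau\big(x\varphi(u)-m\epsilon\varphi(\tilde u)\big)^2du\le2\epsilon^2\tau+2m^2\epsilon^2\cdot\frac{2\tau}{m^2}=6\epsilon^2\tau .$$
The three errors are independent, and the last two have mean zero by symmetry. At each $t$ the mean square error is thus at most
$$\epsilon^2/4+V\tau+6\epsilon^2\tau\,\nu(|x|>\epsilon)<7\epsilon^2 .$$

The number of large jumps in a cell is Poisson with mean at most one, so its entropy is bounded. A jump can be described with $C+2\ln|m|$ nats for $m$ and $2\ln|m|$ nats for $\tilde u$.

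The rounded starting value of the next cell differs from its rounded prediction by $\epsilon$ times an integer of bounded second moment. It therefore costs $C$ more nats. The first starting value has finite entropy, which is negligible for large $T$. The entropy per unit time is at most
$$Cq(\epsilon)+4\int_{|x|>\epsilon}\ln(|x|/\epsilon)\,\nu(dx)\le CF(\epsilon).$$
For a discrete drift and small $\epsilon$, we have $q=\lambda$ and $m$ takes a bounded number of values. Only the cost of $\tilde u$ grows, which gives $2\lambda\ln(1/\epsilon)+O(1)$.

Finally, replace all but finitely many of the resulting functions by zero, and sample them on a fine time grid. Neither operation increases entropy. Both can be done with error below $9\epsilon^2$, since $b$ is stationary and continuous in mean square. Take $P_0$ to be the law of $\tilde b$. ∎

### D. The information needed to follow the weights

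Represent the jumps of $L$ as Poisson points with marks $s\in(0,\infty)$ of unit intensity and independent fair signs. The jump with mark $s$ has size $x^*(s)$, where $x^*$ is the decreasing rearrangement of $|x|$ under $\nu$. Let $\Pi_T$ collect the marked jumps and Gaussian increments of all $N$ weights during $(0,T]$.

**Lemma 3.** *For each $T$, and for $N$ in a sequence tending to infinity, let $\tilde{\mathbf b}(t)$, $0\le t\le T$, be functions of a random variable $U$. Suppose that for every $t$,*
$$\limsup_N N^{-1/2}\,\mathbb E|\mathbf b(t)-\tilde{\mathbf b}(t)|\le\epsilon .$$
*Put $\mathcal I=\liminf_{T\to\infty}\liminf_N I(\Pi_T;U)/(NT)$. Then*
$$F(\epsilon)\le C(1+\mathcal I).$$
*For a discrete drift, $\mathcal I\ge(2\lambda-o(1))\ln(1/\epsilon)$ as $\epsilon\to0$.*

*Proof.* We use two standard facts. If the $X_k$ are independent and the $Y_k$ are functions of $Y$, then $I((X_k)_k;Y)\ge\sum_kI(X_k;Y_k)$. Also, for an event $E$ and $z\ge1$, the variational formula for relative entropy gives
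$$I(X;Y)\ge P(E)\ln z-z\,Q(E),\tag{6}$$
where $Q$ is the product of the marginal laws.

For a cell $(t,t+\tau]$ with $\tau\le1$, put
$$\boldsymbol\xi=\mathbf b(t+\tau)-e^{-\tau}\mathbf b(t),$$
and define $\tilde{\boldsymbol\xi}$ from $\tilde{\mathbf b}$ in the same way. The components $\xi_i$ are functions of $\Pi_T$, independent across weights and disjoint cells. Call a cell *$K$-good* if $|\boldsymbol\xi-\tilde{\boldsymbol\xi}|\le K\epsilon\sqrt N$. By Markov's inequality this has probability at least $1-2/K-o(1)$.

*Step 1: motion on the scale $\epsilon$.* We use the concentration inequality for infinitely divisible laws [13]. A law with Gaussian variance $v'$ and jump measure $\nu'$ gives any interval of length $l$ a mass at most
$$C\Big(v'/l^2+\int\min(1,x^2/l^2)\,\nu'(dx)\Big)^{-1/2}.$$
For $E=\{|\xi_i-\tilde\xi_i|\le8\epsilon\}$ it gives $Q(E)\le C(\tau q(\epsilon))^{-1/2}$. This is at most $1/24$ for $\tau=C_1/q(\epsilon)$ with a suitable constant $C_1$. That choice of $\tau$ is allowed when $q(\epsilon)\ge C_1$.

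In a 4-good cell, $E$ holds for at least three quarters of the weights. The average of $P(E)$ over weights is thus at least $3/8-o(1)$. Taking $z=3$ in (6) gives $\mathcal I\ge1/(4\tau)$. Whether or not $q(\epsilon)\ge C_1$, we obtain
$$q(\epsilon)\le C(1+\mathcal I).\tag{7}$$

*Step 2: timing one class of jumps.* Declare *hidden* the jumps whose marks lie in a set of measure $\ell$, and suppose they all have size at least $x$. Declare *targets* those whose marks lie in a subset of measure $a\ell$. Let $W$ be all of $\Pi_T$ except the hidden jumps, and let $\xi_i^W$ be its contribution to $\xi_i$.

For $K\ge4$, set
$$p=36K^3\epsilon^2/x^2,\qquad\tau=p/\ell,$$
and assume $p\le\min(1,\ell)$. In a $K$-good cell, the fraction of weights with $|\xi_i-\tilde\xi_i|\ge x/6$ is at most $p/K$.

Let $X_i$ indicate that weight $i$ has a target jump in the cell. Let $Y_i$ indicate that the cell is $K$-good and $|\tilde\xi_i-\xi_i^W|\ge x/6$. Take $E=\{X_i=Y_i=1\}$.

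If there is no hidden jump, then $\xi_i=\xi_i^W$. Averaged over $i$, we therefore have $P(Y_i=1)\le p+p/K$ and $Q(E)\le2p^2$.

If there is exactly one hidden jump, then $|\xi_i-\xi_i^W|\ge xe^{-\tau}>x/3$. The fraction of weights whose only hidden jump is a target tends to $ape^{-p}$, by the law of large numbers. Averaged over $i$,
$$P(E)\ge(1-2/K)\,ape^{-p}-p/K-o(1).$$

The $X_i$ are independent across weights and cells, and independent of $W$. The $Y_i$ are functions of $U$, $W$ and the list of good cells. The entropy of that list is bounded as $N\to\infty$. Applying (6) with $z=1/p$ yields
$$\liminf_T\liminf_N\frac{I(\text{targets};U\mid W)}{NT}\ge\ell\Big\{\Big[\Big(1-\frac2K\Big)ae^{-p}-\frac1K\Big]\ln\frac1p-2\Big\}.\tag{8}$$
For a discrete drift, make every jump a target, so that $\ell=\lambda$ and $a=1$. Letting $\epsilon\to0$ and then $K\to\infty$ proves the last assertion of the lemma.

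*Step 3: all classes.* For $j\in\mathbb Z$, hide the jumps with marks $s\le2^j$ and take those with $2^{j-1}<s\le2^j$ as targets. Thus $\ell=2^j$, $a=1/2$ and $x=x_j=x^*(2^j)$. Take $K=8$, and let $p_j$ be the corresponding value of $p$. Since $x^*$ is decreasing,
$$F(\epsilon)\le q(\epsilon)+\sum_j2^j\ln(1+x_j^2/\epsilon^2).$$
Choose an absolute constant $p_0<1/2$ so small that the right side of (8) is at least $2^{j-3}\ln(1/p_j)$ when $p_j\le p_0$. Split the sum into three parts.

- Terms with $p_j\le\min(p_0,2^j)$ sum to at most $C\mathcal I$. The conditioning for class $j$ contains all classes of higher index, so the chain rule lets us add (8) over any finite set of indices.
- Terms with $p_j>p_0$ have $x_j\le C\epsilon$. They sum to at most $C\sum_j2^j\min(1,x_j^2/\epsilon^2)\le Cq(\epsilon)$.
- Terms with $2^j<p_j\le p_0$ sum to at most $\sum_{j<0}2^j\ln(1+C2^{-j})\le C$.

Together with (7), this proves the lemma. ∎

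## III. Learning concepts that drift by jumps

### A. Arbitrary jump measure

The function $F$ is continuous, strictly decreasing and unbounded near zero. Hence (2) has a unique root $\epsilon_D$. As $D\to0$, we have $\epsilon_D\to0$ and $F(\epsilon_D)\to\infty$.

**Theorem 1.** *In the model of Section II A, for all $D$ below a threshold depending on $L$ and the label noise,*
$$c\,\epsilon_D\le\underline e(D)\le\overline e(D)\le C\,\epsilon_D .$$
*The constants $c$ and $C$ do not depend on $L$.*

*Proof.* Let $n=\lfloor NT/D\rfloor$. By stationarity and the chain rule,
$$H(\sigma^1,\dots,\sigma^n\mid\mathbf S^1,\dots,\mathbf S^n,\mathcal D_0)=n\,\big(h_N+G(\omega)\big).\tag{9}$$

For the upper bound, encode each weight with an $\epsilon$-code of rate $R$, where $\epsilon\le1/4$. The $N$ codewords have total entropy at most $NRT$.

The variables $(b(t)-\tilde b(t))^2$ are uniformly integrable. By the law of large numbers, the angle between $\mathbf b(t)$ and the vector of codewords is at most $5\epsilon$ with probability $1-o(1)$, uniformly in $t$. Condition on the codewords in (9), add their entropy, and apply (5) to each label. This gives
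$$\limsup_Nh_N\le DR+\psi(5\epsilon).\tag{10}$$
Lemmas 1 and 2 with $\epsilon=\epsilon_D$ now give $\overline e\le C\epsilon_D$.

For the lower bound, take $U=\mathcal D_n$. The variable $\Pi_T$ is independent of $\mathcal D_0$ and of the inputs. Given the teacher and the inputs, the $n$ labels have entropy $nG(\omega)$. Therefore (9) implies $I(\Pi_T;U)\le nh_N$, and
$$D\,\mathcal I\le\liminf_Nh_N.\tag{11}$$

Pass to a subsequence on which $e_N\to\underline e$. Let $\tilde{\mathbf b}(t)$ be $\sqrt N$ times the direction of the posterior mean at step $\lfloor Nt/D\rfloor$. By Lemma 1 it satisfies the hypothesis of Lemma 3 for every $\epsilon>\pi\underline e$. Hence
$$F(\epsilon)\le C\big(1+\underline e^{\,1/\beta}/D\big).$$
If $\pi\underline e\ge\epsilon_D$ there is nothing to prove. Otherwise take $\epsilon=\epsilon_D$. For small $D$ we have $F(\epsilon_D)\ge2C$, and therefore $\underline e^{\,1/\beta}\ge cDF(\epsilon_D)=c\,\epsilon_D^{1/\beta}$. ∎

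### B. Discrete drift: the exact prefactor

**Theorem 2.** *For a discrete drift, as $D\to0$,*
$$\underline e(D)\sim\overline e(D)\sim\frac1\pi\Big(\frac{2\lambda\beta}{\kappa}\,D\ln\frac1D\Big)^\beta .$$
*For noiseless labels and jumps $\pm2$, this is $(\pi\kappa)^{-1}D\ln(1/D)\approx0.442\,D\ln(1/D)$.*

*Proof.* Use the second code of Lemma 2 in (10), with $\epsilon=D^\beta$. This gives
$$\limsup_Nh_N\le2\lambda\beta D\ln(1/D)+O(D).$$
Theorem 1 shows that the hypothesis of Lemma 3 holds with $\epsilon$ of order $(D\ln(1/D))^\beta$. The last assertion of that lemma and (11) give a matching lower bound. So both $\liminf_Nh_N$ and $\limsup_Nh_N$ are asymptotic to $2\lambda\beta D\ln(1/D)$.

It remains to replace $\psi(\Theta)$ by $\kappa\Theta^{1/\beta}$ in Lemma 1. Consider the Hebb vector $(k_0n)^{-1}\sum\sigma^\mu\mathbf S^\mu$, summed over the last $n=\lceil N/\sqrt D\rceil$ examples. Given the teacher's path, its mean is the average of the $\hat{\mathbf B}^\mu$. That average lies within $\sqrt2D^{1/4}+o(1)$ of $\hat{\mathbf B}^1$ in probability.

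The summands are conditionally independent and have sub-Gaussian projections. A union bound over a $1/2$-net of the sphere bounds the deviation from the mean by $C\sqrt{N/n}$, with probability $1-o(1)$.

By the first assertion of Lemma 1, $\Theta\le CD^{1/4}$ with probability $1-o(1)$. On this range, $\psi(\Theta)/\Theta^{1/\beta}$ tends uniformly to $\kappa$ as $D\to0$. ∎

### C. Asymptotic behavior: exponents and universality classes

Write the jump part of (1) as
$$\int_0^\infty\nu(|x|>u)\,\frac{2u}{\epsilon^2+u^2}\,du .$$
If $\nu(|x|>u)\asymp u^{-\gamma}$ as $u\to0$, with $0<\gamma<2$, this is of order $\epsilon^{-\gamma}$. An example is $\nu(dx)=(2-\gamma)|x|^{-1-\gamma}dx$ on $[-1,1]$. Theorem 1 gives Table I.

**Table I.** Order of the optimal error for small drift. All rows have the same kick variance and the same autocorrelation.

| Drift | $F(\epsilon)$ | No noise or flips | Additive noise (r.m.s.) |
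|---|---|---|---|
| $v>0$ | $\epsilon^{-2}$ | $D^{1/3}$ | $D^{1/4}$ |
| $v=0$, index $0<\gamma<2$ | $\epsilon^{-\gamma}$ | $D^{1/(1+\gamma)}$ | $D^{1/(2+\gamma)}$ |
| $v=0$, $\nu$ finite | $\ln(1/\epsilon)$ | $D\ln(1/D)$ | $(D\ln(1/D))^{1/2}$ |

Assigning $\gamma=2$ to the first row and $\gamma=0$ to the last, the exponents obey
$$\delta=\frac1\beta+\gamma .\tag{12}$$

The first and last rows are the extremes. For every $L$ we have $F(\epsilon)\le2/\epsilon^2$. We also have $F(\epsilon)\ge c_L\ln(1/\epsilon)$ for small $\epsilon$, with $c_L>0$ depending on $L$.

Finally, $\epsilon^2F(\epsilon)\to v$ by dominated convergence. For $\beta=1$, the optimal error is therefore of order $D^{1/3}$ when $v>0$, and is $o(D^{1/3})$ whenever $v=0$.

## IV. Rotation-invariant students

Call a student *isotropic* if applying an orthogonal map to all inputs, with the labels unchanged, applies the same map to the law of $\mathbf J$. Modulated Hebbian rules are isotropic when they start from a random direction and compute their modulation from fields, norms and labels. This includes the adaptive algorithm of [6].

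**Theorem 3.** *Fix $D\le1$ and $\alpha<\infty$. For every $L$, any isotropic student that uses only the last $\alpha N$ examples satisfies*
$$\liminf_N\big(\mathbb E\,e_G^{1/\beta}\big)^\beta\ge c\,D^{1/(2+1/\beta)},$$
*where $c$ does not depend on $L$ or $\alpha$.*

*Proof.* Take $\epsilon$ larger than $\pi$ times the left side, and pass to a subsequence attaining the lower limit. Let $\mathbf b'$ be an independent teacher with purely Gaussian kicks. For this teacher, Lemma 3 reduces to its Step 1. That step uses only finitely many times $t_k\in[0,T]$.

At these times, the Gram matrices of $\mathbf b/\sqrt N$ and $\mathbf b'/\sqrt N$ have the same limit. By polar decomposition there is an orthogonal matrix $O$, depending on the two paths, such that
$$\mathbb E|O\mathbf b(t_k)-\mathbf b'(t_k)|=o(\sqrt N)\quad\text{for every }k.$$

Let the teacher $O\mathbf b$ label fresh inputs from step $-\lceil\alpha N\rceil$ to step $n=\lfloor NT/D\rfloor$. Apply the student to each window. By isotropy, its error has the same law as for the teacher $\mathbf b$. Thus $\sqrt N\hat{\mathbf J}$ estimates $\mathbf b'(t_k)$ as Lemma 3 requires, with $U$ consisting of the examples and the student's random choices.

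The information in $U$ about $\mathbf b'$ is at most the entropy of the labels given the rest of $U$, minus $G(\omega)$ per label. The labels with $\mu\le0$ contribute $O(\alpha N)$, which is negligible as $T\to\infty$.

Split the other steps into runs of length $\lceil\sqrt N\rceil$. At the start of each run, round the student's angle up to a multiple of $\epsilon$, add $\epsilon$, and reveal the result $\theta_0$. This costs $o(N)$ nats in all. The teacher turns by $o(1)$ during a run. So (5), with the student's vector from the start of the run, bounds each label's excess entropy by $C\epsilon^{1/\beta}+o(1)$.

Hence $\mathcal I\le C\epsilon^{1/\beta}/D$. Lemma 3 gives $2/\epsilon^2\le C(1+\epsilon^{1/\beta}/D)$, which implies the claim. ∎

## V. Practical considerations

A code can be turned into an online rule that treats each weight separately. In this section the labels are noiseless. The construction resembles the factorized Bayesian learning of Solla and Winther [14]. Its analysis uses the multiplicative update and second-order inequality of [15].

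Fix an $\epsilon$-code of rate $R$, and work in blocks of $n=\lfloor NT/D\rfloor$ examples. Weight $i$ keeps a distribution $w_i$ on the codewords, reset to $P_0$ at the start of each block. At step $\mu$ of a block, put $t=D\mu/N$ and proceed as follows.

1. Set $J_i=\sum_uw_i(u)\,u(t)$ and predict $\sigma_J=\operatorname{sign}(\hat{\mathbf J}\cdot\mathbf S)$.
2. Let $\hat e$ be the fraction of mistakes among the previous $\lceil N^{1/4}\rceil$ examples, counting missing examples as correct. Put $r=|\mathbf J|/\sqrt N$ and $s=\hat e+|1-r|+\epsilon$.
3. On receiving $\sigma$, form
$$\mathbf z=\sqrt N\Big[\hat{\mathbf J}+\sqrt{\pi/2}\,(\sigma-\sigma_J)\,\mathbf S\Big],\qquad\mathbf g=\frac{\mathbf z-\mathbf J}{16\pi Ns}.$$
4. Unless $\max_i|S_i|>N^{1/4}$, update
$$w_i(u)\leftarrow w_i(u)\,\big[1+(u(t)-J_i)\,g_i\big].$$

The update preserves total mass. For large $N$ every factor lies in $[1/2,3/2]$, because the codewords are bounded. The code does not depend on $N$, so the rule stores $O(N)$ real numbers and performs $O(N)$ operations per example. As in [6], a running estimate of the error sets the gain.

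**Theorem 4.** *For noiseless labels, the error of this rule, averaged over a block, satisfies*
$$\limsup_N\frac1n\sum_{\mu=1}^n\mathbb E\,e_G^\mu\le28\,\epsilon+96\pi DR .$$
*With the code of Lemma 2 and $\epsilon=\epsilon_D$, this is at most $C\epsilon_D$.*

*Proof.* Let $\tilde b_i$ be the codeword assigned to the true path of weight $i$. Put
$$\mathbf y=\hat{\mathbf B}-\mathbf J/\sqrt N,\qquad\tilde{\mathbf y}=(\tilde{\mathbf b}(t)-\mathbf J)/\sqrt N,\qquad d=|\mathbf y| .$$
Then $d\ge\max(e_G,|1-r|)$. By the law of large numbers, $|\mathbf y-\tilde{\mathbf y}|\le3\epsilon+o(1)$ in probability.

We first check the gain. Exclude the $O(N^{1/4})$ steps whose error window contains a reset or a discontinuity of a codeword. An update changes $J_i$ by $g_i$ times a bounded variance, and $\mathbb E|\mathbf g|=O(1)$. Hence $\mathbf J/\sqrt N$ moves by $o(1)$ across the window, as does $\hat{\mathbf B}$.

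On the event $r\ge1/2$, the martingale law of large numbers then gives $\hat e=e_G+o(1)$ in probability. On the event $r<1/2$, both $s$ and $d$ exceed $1/2$. In either case, with probability $1-o(1)$,
$$e_G/2\le s\le3(d+\epsilon).\tag{13}$$

Let $a_i=(\tilde b_i(t)-J_i)g_i$, set to zero when the update is skipped. The final mass $w_i(\tilde b_i)$ is at most one, and $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$. Therefore
$$\sum_\mu\sum_i\mathbb E\,(a_i-a_i^2)\le NRT.\tag{14}$$

Now condition on the teacher's path and the earlier examples. Skipped updates have superpolynomially small probability and change the following moments by $o(1)$. By (3), $\mathbb E\mathbf z=\sqrt N\hat{\mathbf B}$, so
$$\sum_i\mathbb E\,a_i=\frac{\mathbf y\cdot\tilde{\mathbf y}}{16\pi s}+o(1).$$

Let $P$ be the projector onto the span of $\hat{\mathbf B}$ and $\hat{\mathbf J}$. A mistake depends only on $P\mathbf S$, so $\mathbb E[S_i^2\mathbf 1_{\rm mistake}]\le e_G+P_{ii}$. It follows that
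$$\mathbb E(z_i-J_i)^2\le2(\sqrt N\hat J_i-J_i)^2+4\pi N(e_G+P_{ii}).$$
The first term sums to $O(N)$ over $i$. Also $\sum_iP_{ii}\le2$, and the differences $\tilde b_i-J_i$ are bounded. When (13) holds,
$$\sum_i\mathbb E\,a_i^2\le\frac{4\pi e_G|\tilde{\mathbf y}|^2}{(16\pi s)^2}+o(1)\le\frac{|\tilde{\mathbf y}|^2}{32\pi s}+o(1).$$

Subtracting, and using (13) and $s\ge\epsilon$, we obtain
$$\sum_i\mathbb E(a_i-a_i^2)\ge\frac{d^2-|\mathbf y-\tilde{\mathbf y}|^2}{32\pi s}-o(1)\ge\frac{d-28\epsilon}{96\pi}-o(1).$$
These conditional moments are bounded uniformly in $N$, so the exceptional events and steps contribute $o(N)$ to (14). Dividing (14) by $n$ and using $e_G\le d$ proves the theorem. ∎

The code of Lemma 2 may have very many codewords. If $\int x^4\nu(dx)<\infty$, a simple code that does not depend on $L$ loses at most a logarithm.

Take $T=1$, $M=\lceil\epsilon^{-2}\rceil$ and $t_k=k/M$. A codeword equals $e^{-t_k}l_k$ between $t_k$ and $t_{k+1}$, where the level $l_k$ lies in $\{j\epsilon:|j|\le M\}$. Under $P_0$ the first level is uniform. At each grid time it is redrawn uniformly with probability $1/M$, as in the fixed-share algorithm [16]. This prior is Markov, so each weight needs to store only the $2M+1$ probabilities of its current level.

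To encode a path, follow the martingale $X(t)=e^tb(t)$ on the grid. Choose the level nearest to $X$ at time zero, and choose again whenever $X$ has moved by more than $\epsilon$ since the last choice. The root mean square error has four parts:

- The threshold contributes at most $\epsilon$.
- Rounding contributes at most $\epsilon/2$.
- The time grid contributes at most $\sqrt2\epsilon$.
- The finite range of levels contributes $o(\epsilon)$ as $\epsilon\to0$, because $\mathbb E\sup_{t\le1}X(t)^4<\infty$.

The total is below $3\epsilon$ for small $\epsilon$.

Between consecutive choices, either $L$ has a large jump or the rest of $X$ moves by more than $\epsilon$. That rest is a martingale with variance at most $e^2V$ on $[0,1]$. By orthogonality of its increments, the expected number of new choices is at most $Cq(\epsilon)$. The rate is thus at most $C(1+q(\epsilon))\ln(1/\epsilon)$, and Theorem 4 bounds the error by
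$$28\,\epsilon+CD\,(1+q(\epsilon))\ln(1/\epsilon).$$
For $\epsilon=\epsilon_D$ this is within a factor $C\ln(1/D)$ of the optimum. For $v=0$ and finite $\nu$, it has the optimal order $D\ln(1/D)$.

## VI. Conclusions

For Gaussian inputs and independent symmetric kicks, in the thermodynamic limit, the results can be summarized as follows.

- **The variance does not fix the exponent.** Drifts with the same second moments have $\delta=1/\beta+\gamma$, with any $\gamma\in[0,2]$. The relevant quantity is the cost $F$ of describing the path of a weight.
- **The range of improvement is determined.** Without label noise, the order $D^{1/3}$ can be beaten exactly when the kicks have no Gaussian component. No fixed kick process allows an order below $D\ln(1/D)$, and discrete drifts attain it with a known prefactor.
- **The student must use the basis of the weights.** No isotropic rule using $O(N)$ examples improves the exponent. For noiseless labels, a rule with internal variables at each weight attains the optimal order online.
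- **Open points.** The prefactor is obtained here only for discrete drifts. The online rule is analyzed only for noiseless labels, and it needs $D$ and a choice of $\epsilon$. We have not shown that an efficient rule attains the prefactor of Theorem 2.
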